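# THE LIMITS OF RISK TRADING IN INVESTMENT EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph and Smeers showed that a single system risk agent governs the equilibrium of risk averse investors who trade in a complete risk market. We determine what can happen when the market is arbitrary. We assume finitely many scenarios, polyhedral coherent risk measures, and convex costs. Securities may also pay on events that do not affect costs. Risk measures may be extended to these events in any way that preserves the no-trading and complete market problems. Our main result is a representation theorem. The aggregate risk functions of such markets are exactly the polyhedral sublinear functions that lie between those of complete trading and no trading and do not increase when portfolios are swapped or merged among identical agents. This gives exact conditions for an outcome, and in particular a Pareto optimum, to be an equilibrium of some market. The investments that can arise under some convex trading arrangement are characterized by one inequality. We then treat merit order capacity expansion with ordered demand scenarios. If all agents share a spectral risk measure, and its extension, then no trading and complete trading bound every cumulative capacity in every frictionless market open to all. For general law invariant coherent risk measures, a likelihood ratio condition on load is necessary and sufficient to guarantee that no agent is worse off than without trading.

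**Key words.** risky design equilibrium, incomplete market, coherent risk measure, system risk agent, Pareto optimality, capacity expansion

**AMS subject classifications.** 91B30, 91B50, 91A15

## 1. Introduction.

Consider $N\ge2$ agents who invest today in assets whose costs are revealed tomorrow. Agent $i$ picks a design $x_i\in X_i$. Given the other designs $x_{-i}$, its cost net of revenue is a vector $\Xi_i(x_i,x_{-i})$ in $\mathcal Z=\mathbb R^\Omega$, where $\Omega=\{1,\dots,K\}$ lists the scenarios. It values costs by a coherent risk measure (CRM) [2],
$$r_i(Z)=\max\{\Pi[Z]:\Pi\in\mathcal D_i\},$$
where $\Pi[Z]$ is an expectation and the risk set $\mathcal D_i$ is a polytope of probabilities. Securities span a subspace $\mathcal W$ and have a linear price $P$. At an equilibrium each agent solves
$$\min_{x_i,W_i}\ P[W_i]+r_i\big(\Xi_i(x_i,x_{-i})-W_i\big)\quad\text{subject to}\quad x_i\in X_i,\ W_i\in\mathcal W,\tag{1}$$
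and trades are balanced: $\sum_iW_i=0$. This is the risky design equilibrium problem of Ralph and Smeers [20]. The *outcome* of an equilibrium is the pair $(x,u)$, where $u_i$ is the optimal value of (1).

Two cases serve as benchmarks. If $\mathcal W=\{0\}$, each agent bears its own risk. If $\mathcal W=\mathcal Z$, the main theorem of [20] says that all agents act as if risk neutral under one probability. A system risk agent selects it to attain $r_0(\sum_i\Xi_i)$, where $r_0$ is the CRM with risk set $\mathcal D_0=\bigcap_i\mathcal D_i$.

Actual markets are neither empty nor complete, and a modeler seldom knows which contracts are available. We therefore ask three questions about all markets at once. What replaces the system risk agent? Which outcomes can occur? When do the two benchmarks bound them?

Securities often pay on events that a cost model omits, such as the reading at a distant weather station. The class of markets should allow for this.

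**DEFINITION 1.** *Fix an equivalence relation $\sim$ on the agents such that $i\sim j$ implies $r_i=r_j$. Its classes are called* types. *A* refinement *consists of a finite set $\tilde\Omega$ mapped onto $\Omega$, so that $\mathcal Z\subset\mathbb R^{\tilde\Omega}$, and polyhedral CRMs $\tilde r_i$ on $\mathbb R^{\tilde\Omega}$ with risk sets $\tilde{\mathcal D}_i$, such that*
$$\tilde r_i=r_i\ \text{ on }\mathcal Z\quad(i=0,1,\dots,N),\qquad \tilde r_i=\tilde r_j\ \text{ if }i\sim j.$$
*Here $\tilde r_0$ has risk set $\tilde{\mathcal D}_0=\bigcap_i\tilde{\mathcal D}_i$. An* exchange *is a refinement together with a subspace $\mathcal W\subset\mathbb R^{\tilde\Omega}$. Its equilibria are defined as above, with $\tilde r_i$ in place of $r_i$.*

A refinement changes neither benchmark. The types record which agents are known to have the same attitude to every event. For risky assets $\mathbf Z=(Z_i)\in\mathcal Z^N$, the *market risk function* of an exchange is
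$$V(\mathbf Z)=\min\Big\{\sum_i\tilde r_i(Z_i-W_i):\ W_i\in\mathcal W,\ \sum_iW_i=0\Big\}.\tag{2}$$

Our main result, Theorem 1 in section 3, identifies these functions. They are the polyhedral sublinear functions that satisfy
$$r_0\Big(\sum_iZ_i\Big)\le V(\mathbf Z)\le\sum_ir_i(Z_i)\tag{3}$$
and do not increase when whole portfolios are reassigned within a type.

Section 4 derives the exact range of equilibria. An outcome arises on some exchange if and only if three conditions hold (Theorem 2):

- Each agent is a risk neutral optimizer under a probability from its risk set.
- No agent of its type assigns a higher expected cost to its asset.
- Total cost is at least the system risk.

For designs alone, and with no restriction from types, these reduce to one inequality. That inequality remains necessary under transaction costs, position limits, and contracts on endogenous prices (Theorem 3). We also determine when some exchange has a Pareto optimal equilibrium. Pareto optimality was left open in [20].

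The construction behind Theorem 1 chooses the agents' attitudes to the added events. Two further results avoid this freedom. Theorem 3 attains the whole range of designs on the original scenario set, when $K\ge3$, by bilateral contracts with three dealers. Theorem 4 finds the range, up to boundary cases, for mean–CVaR agents who know the odds of the added events and have a risk neutral counterparty.

In general the benchmarks bound nothing about investment. In Example 1 both predict $x_1=1$, while the range is $[0,\sqrt2]$. Section 5 shows that merit order capacity expansion with ordered demand scenarios is better behaved. When agents are of one type and use a spectral risk measure, the benchmarks bound all cumulative capacities on every exchange (Theorem 5). Theorem 6 gives the exact condition on the load curves under which no trading arrangement can leave a law invariant agent worse off than no trading.

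### 1.1. Motivation and the broader literature.

Missing risk markets are widely thought to depress investment in electricity generation. Much of the evidence comes from solving models descended from [11, 20] for the two benchmarks or for selected contracts [9, 10, 19]. Such models can have several equilibria [1, 14]. Cory-Wright and Zakeri [7] characterize a generator's precommitment with and without risk trading. Willems and Morbee [21] show that incompleteness can push entry in either direction. These studies examine specified markets, whereas our statements range over all of them.

Hart [15] showed that opening a market can make everyone worse off; see also [12]. Khajepour, Pritchard, Ralph, and Zakeri [17] show that total welfare rises as a market is completed when the risky assets are fixed. With investment the assets are not fixed, and Theorem 6 shows exactly when Hart's phenomenon can occur, starting from no trading, in the capacity model.

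The dual description of a *given* incomplete market is known [6, 16, 17, 20], and section 2 restates it. The new direction is the converse. The program of characterizing outcomes across all specifications of an unobserved institution is due to Bergemann and Morris [4], for information structures, and our title echoes [3]. Theorem 1 is similar in spirit to Pisier's representation of multi-norms by Banach lattices (see [8]). The construction for Theorem 4 is related to the fact that polyhedral normed spaces are quotients of $\ell_1$ spaces. Neither result is used here.

### 1.2. Notation.

We write $\mathcal P$ for the probabilities on $\Omega$, identify scalars with constant vectors, and order vectors componentwise. For a profile $\mathbf\Pi=(\Pi_i)\in\mathcal P^N$, put $\langle\mathbf\Pi,\mathbf Z\rangle=\sum_i\Pi_i[Z_i]$. Let $\operatorname{diag}\mathcal D_0=\{(\Pi,\dots,\Pi):\Pi\in\mathcal D_0\}$.

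When a list of designs $x$ is understood, $Z_i=\Xi_i(x_i,x_{-i})$ and $Z_0=\sum_iZ_i$. The probabilities that make $x_i$ a risk neutral best reply form the compact convex set
$$\mathcal O_i(x)=\{\Pi\in\mathcal D_i:\ \Pi[Z_i]\le\Pi[\Xi_i(x_i',x_{-i})]\ \text{ for all }x_i'\in X_i\}.$$

A *reassignment* is a map $f$ from agents to agents with $f(i)\sim i$ for all $i$. It acts on profiles and on assets by
$$(\mathbf\Pi^f)_i=\Pi_{f(i)},\qquad (f\mathbf Z)_j=\sum_{i:f(i)=j}Z_i,$$
so that $\langle\mathbf\Pi^f,\mathbf Z\rangle=\langle\mathbf\Pi,f\mathbf Z\rangle$.

## 2. The toolbox of incomplete risk markets.

The following assumptions are in force throughout, except where noted.

**Risk assumptions.** The set $\Omega$ is finite, each $\mathcal D_i$ is a polytope, and $\mathcal D_0\neq\emptyset$.

**Convexity assumptions.** Each $X_i$ is a nonempty convex set, and each $\Xi_{i\omega}(\cdot,x_{-i})$ is real valued and convex on $X_i$.

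The first lemma concerns one agent who chooses a net receipt $T$ from a set $\mathcal T$:
$$\min\ r_i\big(\Xi_i(x_i',x_{-i})-T\big)\quad\text{subject to}\quad x_i'\in X_i,\ T\in\mathcal T.\tag{4}$$
Problem (1) is the case $\mathcal T=\{W-P[W]:W\in\mathcal W\}$.

**LEMMA 1.** *Let $\mathcal T$ be convex with $0\in\mathcal T$, let $(x_i,T_i)$ be feasible for (4), and put $u_i=r_i(Z_i-T_i)$.*

1. *If $(x_i,T_i)$ is optimal, then $u_i\le\Pi[Z_i]$ for some $\Pi\in\mathcal O_i(x)$.*
2. *If $\mathcal T$ is a subspace, then $(x_i,T_i)$ is optimal if and only if some $\Pi\in\mathcal O_i(x)$ vanishes on $\mathcal T$ and satisfies $\Pi[Z_i-T_i]=u_i$. In that case $u_i=\Pi[Z_i]$.*

*Proof.* Suppose $(x_i,T_i)$ is optimal. The minimax theorem (Theorem 7 in the appendix) gives $\Pi\in\mathcal D_i$ with
$$\Pi[\Xi_i(x_i',x_{-i})]-\Pi[T]\ge u_i\quad\text{for all feasible }(x_i',T).$$
Equality holds at $(x_i,T_i)$ because $\Pi\le r_i$. Hence $\Pi\in\mathcal O_i(x)$, and $T_i$ maximizes $\Pi$ over $\mathcal T$. It follows that $\Pi[T_i]\ge0$, and that $\Pi$ vanishes on $\mathcal T$ if $\mathcal T$ is a subspace. Conversely, given $\Pi$ as in part 2, every feasible pair costs at least $\Pi[\Xi_i(x_i',x_{-i})]\ge\Pi[Z_i]=u_i$. □

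On a refinement the lemma holds with a member of $\tilde{\mathcal D}_i$ whose marginal on $\Omega$ lies in $\mathcal O_i(x)$. Note that the marginals of $\tilde{\mathcal D}_i$ form exactly $\mathcal D_i$, for $i=0,\dots,N$, since the two sets have the same support function.

**DEFINITION 2.** *The* market risk set *$\mathcal Q$ of an exchange consists of the profiles of marginals of all lists $(\tilde\Pi_i)\in\prod_i\tilde{\mathcal D}_i$ whose members agree on $\mathcal W$.*

The next lemma recasts [20, Theorems 9 and 11]; compare [17, Theorem 3].

**LEMMA 2.** *For any exchange, $V(\mathbf Z)=\max_{\mathbf\Pi\in\mathcal Q}\langle\mathbf\Pi,\mathbf Z\rangle$. A pair $(x,u)$ is an equilibrium outcome if and only if some maximizer $\mathbf\Pi$, for the assets $\mathbf Z$ generated by $x$, satisfies*
$$\Pi_i\in\mathcal O_i(x)\quad\text{and}\quad u_i=\Pi_i[Z_i]\qquad\text{for all }i.\tag{5}$$

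*Proof.* A list $(\tilde\Pi_i)$ annihilates all balanced trades in $\mathcal W^N$ if and only if its members agree on $\mathcal W$. The formula for $V$ now follows from the minimax theorem. The minimum in (2) is attained because it is a bounded linear program.

At an equilibrium, Lemma 1 gives $\tilde\Pi_i\in\tilde{\mathcal D}_i$ that equal $P$ on $\mathcal W$ and whose marginals satisfy (5). These marginals form a maximizer, since
$$\langle\mathbf\Pi,\mathbf Z\rangle=\sum_iu_i=\sum_i\tilde r_i(Z_i-W_i)\ge V(\mathbf Z).$$

Conversely, lift a maximizer satisfying (5) to a list $(\tilde\Pi_i)$ with common restriction $P$ to $\mathcal W$, and let $(W_i)$ attain (2). The inequalities $\tilde\Pi_i[Z_i-W_i]\le\tilde r_i(Z_i-W_i)$ add up to an equality, so each is an equality. Part 2 of Lemma 1 shows that we have an equilibrium. □

## 3. Representation of incomplete risk markets.

By Lemma 2, the set $\mathcal Q$ determines the equilibria of an exchange for every design problem at once. The complete market has $\mathcal Q=\operatorname{diag}\mathcal D_0$, and no trading has $\mathcal Q=\prod_i\mathcal D_i$. We now find all the other possibilities.

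**THEOREM 1.** *Under the risk assumptions, the following are equivalent for $V:\mathcal Z^N\to\mathbb R$.*

1. *$V$ is the market risk function of an exchange.*
2. *$V$ is polyhedral and sublinear, satisfies (3), and has $V(f\mathbf Z)\le V(\mathbf Z)$ for every $\mathbf Z$ and every reassignment $f$.*
3. *$V$ is the support function of a polytope $\mathcal Q$ such that $\operatorname{diag}\mathcal D_0\subset\mathcal Q\subset\prod_i\mathcal D_i$, and $\mathbf\Pi^f\in\mathcal Q$ for every $\mathbf\Pi\in\mathcal Q$ and every reassignment $f$.*

*Moreover, any chain $\mathcal Q^1\supset\dots\supset\mathcal Q^m$ of such polytopes consists of the market risk sets of subspaces $\mathcal W^1\subset\dots\subset\mathcal W^m$ on a single refinement.*

The proof assigns a group of extra events to each vertex of $\mathcal Q$. The main point is to show that the resulting market supports no profiles outside $\mathcal Q$.

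*Proof of Theorem 1.* Statements 2 and 3 are equivalent because inclusions of compact convex sets correspond to inequalities between their support functions.

Assume statement 1. The market risk set is a polytope in $\prod_i\mathcal D_i$. It contains $\operatorname{diag}\mathcal D_0$ because each member of $\mathcal D_0$ lifts to $\tilde{\mathcal D}_0$. If $(\tilde\Pi_i)$ is a list as in Definition 2, so is $(\tilde\Pi_{f(i)})$, since $\tilde{\mathcal D}_{f(i)}=\tilde{\mathcal D}_i$. This gives statement 3.

It remains to realize a chain; the case $m=1$ shows that statement 3 implies statement 1. Let $q^1,\dots,q^S$ list the vertices of all polytopes in the chain, with $q^s=(q^s_1,\dots,q^s_N)$.

*The refinement.* Introduce the labels $L=\{0\}\cup\{(s,j):1\le s\le S,\ 1\le j\le N\}$ and put $\tilde\Omega=\Omega\times L$. Write $Y_\ell\in\mathcal Z$ for the slice of $Y\in\mathbb R^{\tilde\Omega}$ at label $\ell$, and define
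$$\tilde r_i(Y)=\max\{r_i(Y_\ell):\ \ell=0,\text{ or }\ell=(s,j)\text{ with }j\sim i\}.\tag{6}$$
A probability lies in $\tilde{\mathcal D}_i$ if and only if all its slices lie in $\operatorname{cone}\mathcal D_i$ and its slices at labels $(s,j)$ with $j\not\sim i$ vanish.

Since $\bigcap_i\operatorname{cone}\mathcal D_i=\operatorname{cone}\mathcal D_0$, members of $\tilde{\mathcal D}_0$ have marginals in $\mathcal D_0$. Conversely, any member of $\mathcal D_0$ placed on label $0$ lies in $\tilde{\mathcal D}_0$. Thus (6) defines a refinement.

*The securities.* Fix $\mathcal Q=\mathcal Q^t$ and call $s$ *active* if $q^s\in\mathcal Q$. Set
$$\mathcal W^t=\{W:\ \text{for each active }s,\ q^s_j[W_{(s,j)}]\text{ does not depend on }j\}.$$
These subspaces grow with $t$. Let $\mathcal Q'$ be the market risk set of $\mathcal W^t$.

For active $s$, let $\tilde\Pi_i$ be $q^s_i$ placed on label $(s,i)$. These probabilities lie in the sets $\tilde{\mathcal D}_i$ and agree on $\mathcal W^t$. Hence $q^s\in\mathcal Q'$, and so $\mathcal Q\subset\mathcal Q'$.

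*The reverse inclusion.* Let $\tilde\Pi_i\in\tilde{\mathcal D}_i$ agree on $\mathcal W^t$. Denote their slices by $\nu_{i,\ell}$ and the masses of these slices by $\lambda_{i,\ell}$.

At label $0$, and at labels with $s$ inactive, $\mathcal W^t$ is unrestricted. There all agents have the same slice, which therefore lies in $\operatorname{cone}\mathcal D_0$.

For active $s$, a vector orthogonal to $\mathcal W^t$ has slices $c_jq^s_j$ with $\sum_jc_j=0$. Hence, for all agents $i$ and $k$,
$$\nu_{i,sj}-\nu_{k,sj}=(\lambda_{i,sj}-\lambda_{k,sj})\,q^s_j,\qquad \sum_j\lambda_{i,sj}=\sum_j\lambda_{k,sj}.\tag{7}$$
At each such label, let $\nu_{sj}$ be the slice of an agent with the least mass, and call that mass $\lambda_{sj}$. We claim that $\nu_{sj}\in\operatorname{cone}\mathcal D_0$. If there are at least two types, some agent has zero mass at this label, so $\nu_{sj}=0$. If there is one type, then every $\mathcal D_i$ equals $\mathcal D_0$.

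Put $\beta^s_{ij}=\lambda_{i,sj}-\lambda_{sj}$. These numbers are nonnegative and vanish unless $i\sim j$. By (7), the row sum $\beta^s=\sum_j\beta^s_{ij}$ does not depend on $i$. Adding all slices shows that the marginal of $\tilde\Pi_i$ is
$$\Pi_i=\nu+\sum_{s\text{ active}}\ \sum_j\beta^s_{ij}\,q^s_j,$$
where $\nu\in\operatorname{cone}\mathcal D_0$ is independent of $i$ and has mass $1-\sum_s\beta^s$.

If $\beta^s>0$, draw a random reassignment $f$ by setting $f(i)=j$ with probability $\beta^s_{ij}/\beta^s$. The profile $(\sum_j\beta^s_{ij}q^s_j/\beta^s)_i$ is the mean of $(q^s)^f$, so it lies in $\mathcal Q$. Therefore $\mathbf\Pi$ is a convex combination of points of $\mathcal Q$ and a point of $\operatorname{diag}\mathcal D_0\subset\mathcal Q$. This proves $\mathcal Q'\subset\mathcal Q$. □

*Remark 1.* With one type, (6) says that all agents take the worst case over the labels, so they remain identical. With several types, agents of different types disregard different labels.

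## 4. The range of risky design equilibria.

### 4.1. Exchanges and Pareto optimality.

**THEOREM 2.** *Under the risk and convexity assumptions, $(x,u)$ is an equilibrium outcome of some exchange if and only if there is a profile $\mathbf\Pi$ that satisfies (5) and*
$$\Pi_j[Z_i]\le\Pi_i[Z_i]\quad\text{whenever }j\sim i,\tag{8}$$
$$r_0(Z_0)\le\sum_iu_i.\tag{9}$$
*The exchange can be taken to have at most $N-1$ securities.*

*Proof.* At an equilibrium, Lemma 2 gives a profile that satisfies (5) and maximizes $\langle\cdot,\mathbf Z\rangle$ over $\mathcal Q$. Comparison with $\operatorname{diag}\mathcal D_0$ gives (9). Comparison with $\mathbf\Pi^f$, where $f$ sends $i$ to $j$ and fixes the other agents, gives (8).

Conversely, let $\mathcal Q$ be the convex hull of $\operatorname{diag}\mathcal D_0$ and all profiles $\mathbf\Pi^f$. Reassignments are closed under composition, so Theorem 1 provides an exchange with market risk set $\mathcal Q$. By (8) and (9), $\mathbf\Pi$ is a maximizer, and Lemma 2 gives the equilibrium. It remains an equilibrium when $\mathcal W$ is reduced to the span of the equilibrium trades, which has dimension at most $N-1$. □

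The theorem provides an exchange for which $(x,u)$ is one equilibrium outcome. It does not assert uniqueness.

*Remark 2.* The same proof describes what can happen as securities are opened successively. Outcomes $(x^t,u^t)$, $t=1,\dots,m$, occur along some chain $\mathcal W^1\subset\dots\subset\mathcal W^m$ if and only if they have profiles $\mathbf\Pi^t$ as in Theorem 2 with
$$\sum_iu^t_i\ \ge\ \sum_i\max_{j\sim i}\Pi^\tau_j[\Xi_i(x^t)]\qquad\text{for all }\tau>t.$$
Necessity holds because $\mathcal Q^\tau\subset\mathcal Q^t$. For sufficiency, generate $\mathcal Q^t$ from $\mathbf\Pi^t,\dots,\mathbf\Pi^m$ and apply the last part of Theorem 1.

Since cash is transferable, an outcome is Pareto optimal among all designs and all balanced transfers exactly when $\sum_iu_i$ equals $v^*=\inf_xr_0(\sum_i\Xi_i(x))$. Define
$$a_i(x)=\min_{\Pi\in\mathcal O_i(x)}\Pi[Z_i],\qquad b_i(x)=\max_{\Pi\in\mathcal O_i(x)}\Pi[Z_i],$$
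with values $+\infty$ and $-\infty$, respectively, if $\mathcal O_i(x)$ is empty.

**COROLLARY 1.** *In the setting of Theorem 2, let each agent be its own type. Some exchange has a Pareto optimal equilibrium if and only if some $x$ attaining $v^*$ satisfies $\sum_ia_i(x)\le v^*\le\sum_ib_i(x)$.*

*Proof.* Condition (8) is vacuous. Under (5), the sum $\sum_iu_i$ takes every value between $\sum_ia_i(x)$ and $\sum_ib_i(x)$, and no others. If this sum is $v^*$, then (9) holds exactly when $x$ attains $v^*$. □

*Example 1.* Let $\theta$ and $\eta$ be independent fair signs. Agent 1 chooses $x_1\in\mathbb R$ and has cost $x_1^2/2-(1+\theta)x_1+\eta$. Its risk set consists of the densities bounded by 2, which defines a conditional value at risk (CVaR). Agent 2 is risk neutral, makes no design decision, and suffers the damage $x_1/2$.

As $\Pi$ ranges over $\mathcal D_1$, the pair $(\Pi[\theta],\Pi[\eta])$ fills the unit $\ell_1$ ball. Without trading, agent 1 minimizes $x_1^2/2-x_1+\max\{1,|x_1|\}$. In a complete market it minimizes $x_1^2/2-x_1$. Both benchmarks give $x_1=1$.

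In Theorem 2, condition (5) requires $\Pi_1[\theta]=x_1-1$, and (9) requires $\Pi_1[\eta-\theta x_1]\ge0$. These can be met if and only if $|x_1-1|\le1$ and $1-|x_1-1|\ge x_1(x_1-1)$. The range of designs is therefore $[0,\sqrt2]$.

The Pareto optimal design is $x_1=1/2$. It is an equilibrium on the original scenario set with the single security $\eta-\theta/2$, priced at zero. Agent 1 hedges fully, and Lemma 1 applies with the density $1-\theta/2-\eta/4$. Thus one security achieves a Pareto optimum that the complete market misses.

### 4.2. General trading arrangements.

**DEFINITION 3.** *A* trading arrangement, *on $\Omega$ or on a refinement, may add finitely many* dealers. *These own no assets and have risk sets containing $\mathcal D_0$ (respectively, $\tilde{\mathcal D}_0$). Each participant $e$ has a convex set $\mathcal T_e\ni0$ of net receipts. At an equilibrium each participant solves (4), and $\sum_eT_e\le0$.*

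*The arrangement is a* bilateral market *if there are finitely many contracts, each of which two named parties can buy or sell in any amount. Then $\mathcal T_e$ is spanned by the net payoffs of the contracts open to $e$, and at equilibrium the two positions in each contract must cancel.*

The sets $\mathcal T_e$ may depend on equilibrium quantities, provided participants take them as given. The definition therefore covers exchanges, position limits, convex transaction costs, and contracts on spot prices. The condition on dealers says that they do not alter the complete market benchmark. A trader who does alter it should be counted among the $N$ agents.

**THEOREM 3.** *Under the risk and convexity assumptions, let each agent be its own type. The following are equivalent for $x\in\prod_iX_i$.*

1. *$x$ is an equilibrium design of some trading arrangement.*
2. *$x$ is an equilibrium design of some exchange.*
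3. *The following inequality holds:*
$$r_0(Z_0)\ \le\ \sum_i\ \inf_{\lambda\ge0,\ x_i'\in X_i}r_i\Big(Z_i+\lambda\big(\Xi_i(x_i',x_{-i})-Z_i\big)\Big).\tag{10}$$

*If $K\ge3$, they are also equivalent to the following.*

4. *$x$ is an equilibrium design of a bilateral market on $\Omega$ with three dealers and at most $2N+3$ contracts.*

Inequality (10) is what survives of the system risk agent when the market is unknown. Pooling the assets must cost no more than the agents would pay alone if each could scale any change of design without limit.

*Proof of Theorem 3.* We first show that the $i$th infimum in (10) is $b_i(x)$. By the convexity assumptions,
$$\mathcal C=\{\lambda(\Xi_i(x_i',x_{-i})-Z_i)+Y:\ \lambda\ge0,\ x_i'\in X_i,\ Y\ge0\}$$
is a convex cone. By monotonicity, the infimum equals $\inf_{C\in\mathcal C}r_i(Z_i+C)$. The minimax theorem turns this into the maximum of $\Pi[Z_i]$ over those $\Pi\in\mathcal D_i$ that are nonnegative on $\mathcal C$. These probabilities form $\mathcal O_i(x)$.

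Assume statement 1, and let $u_e$ be the equilibrium cost of participant $e$. Every $\Pi$ in $\mathcal D_0$ (or $\tilde{\mathcal D}_0$) belongs to every participant's risk set, so
$$\sum_eu_e\ge\Pi\Big[Z_0-\sum_eT_e\Big]\ge\Pi[Z_0].$$
Dealers have $u_e\le0$, since they can abstain. Hence (9) holds. Lemma 1 gives $u_i\le b_i(x)$, and (10) follows.

If (10) holds, choose $\Pi_i$ attaining $b_i(x)$ and apply Theorem 2 to get statement 2. Statements 2 and 4 each imply statement 1. The construction that derives statement 4 from (10) is in the appendix. □

### 4.3. Mean–CVaR agents and events with known odds.

Let $\mu\in\mathcal P$ be strictly positive. Suppose agent $N$ is risk neutral under $\mu$, and each agent $j<N$ has
$$\mathcal D_j=\{\Pi\in\mathcal P:\ 1-\beta_j\le\Pi_\omega/\mu_\omega\le1+\alpha_j\ \text{ for all }\omega\},\qquad\alpha_j>0,\quad0<\beta_j\le1.\tag{11}$$
These are the risk sets of mixtures of the mean and a CVaR, which are common in applications. A *lottery exchange* is an exchange whose risk sets are given by the same formulas, relative to a positive probability $\tilde\mu$ on $\tilde\Omega$ with marginal $\mu$. Agents then agree on the odds of every event and keep their risk measures.

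**THEOREM 4.** *Assume (11), a risk neutral agent $N$, and the convexity assumptions. If $(x,u)$ is an equilibrium outcome of a lottery exchange, then there are a profile $\mathbf\Pi$ satisfying (5) and numbers $p_k,q_k\ge0$ such that, for all $j,k<N$,*
$$-(p_k\beta_j+q_k\alpha_j)\ \le\ (\Pi_j-\mu)[Z_k]\ \le\ p_k\alpha_j+q_k\beta_j,\tag{12}$$
*with equality on the right when $j=k$. The converse holds, with at most $N-1$ securities, if each $\Pi_j$ with $j<N$ satisfies the bounds in (11) strictly.*

The proof is in the appendix. When all agents $j<N$ have the same parameters, (12) reduces to
$$-\kappa\,(\Pi_k-\mu)[Z_k]\le(\Pi_j-\mu)[Z_k]\le(\Pi_k-\mu)[Z_k],\qquad\kappa=\max\{\alpha/\beta,\beta/\alpha\}.$$
The upper bound is (8). The lower bound is the further restriction imposed by known odds.

## 5. Bounds for capacity equilibria.

### 5.1. The model and its assumptions.

We consider competitive capacity expansion in the style of [11], with uncertain demand and deterministic costs.

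**Load assumptions.** In scenario $\omega$, load is distributed over the year with a positive, continuously differentiable density $h_\omega$ on $(0,\infty)$ that has finite mean. The duration curves $H_\omega(z)=\int_z^\infty h_\omega$ are ordered: $H_1(z)<\dots<H_K(z)$ for all $z>0$.

Put $G_\omega(z)=\int_z^\infty s\,h_\omega(s)\,ds=zH_\omega(z)+\int_z^\infty H_\omega$. We write $h(z)$, $H(z)$, and $G(z)$ for the corresponding vectors in $\mathcal Z$.

Investor $k=1,\dots,n$ builds capacity $x_k\ge0$ of a technology with unit investment cost $I_k>0$ and running cost $c_k$. We assume $0\le c_1<\dots<c_n<c_{n+1}$, where $c_{n+1}$ is the value of lost load. Let $\Delta_j=c_{j+1}-c_j$, and let $y_j=x_1+\dots+x_j$ be cumulative capacity, with $y_0=0$.

At load $z$ the spot price is $c_1+\sum_j\Delta_j1_{\{z>y_j\}}$. The margin of technology $k$ and the consumer's bill, including lost load, are therefore
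$$m_k(y)=\sum_{j\ge k}\Delta_jH(y_j),\qquad B(y)=c_1G(0)+\sum_j\Delta_jG(y_j).$$
Both are nondecreasing in $\omega$. Investor $k$ has cost $Z_k=x_k(I_k-m_k(y))$. The consumer is agent $N=n+1$ and has cost $B(y)$.

Agents take spot prices, that is, $y$, as given. Thus $y$ plays the role of $x_{-i}$. The earlier characterizations of equilibria apply unchanged, since they use each cost only as a function of the agent's own choice. Total cost is
$$Z_0=\sum_kI_kx_k+c_1G(0)+\sum_j\Delta_j\int_{y_j}^\infty H,$$
which is strictly increasing in $\omega$.

A probability $\Pi$ makes $x_k$ a best reply exactly when
$$\Pi[m_k(y)]\le I_k,\quad\text{with equality if }x_k>0.\tag{13}$$
For a common $\Pi$, these are the optimality conditions for minimizing the strictly convex, coercive function $\Pi[Z_0]$ over $x\ge0$. They have a unique solution, whose cumulative capacities we denote by $y(\Pi)$.

Fix a prior $\mu$ and discard any scenarios of probability zero. A CRM is *spectral* if it is a mixture of CVaRs under $\mu$, including the mean and the worst case. As in Kusuoka's representation [18], we call a CRM *law invariant* if it is a supremum of spectral CRMs.

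A spectral CRM is linear on each cone of similarly ordered vectors. It equals an expectation $\Pi^+$ on nondecreasing vectors and an expectation $\Pi^-$ on nonincreasing vectors. The density $\Pi^+/\mu$ is nondecreasing and $\Pi^-/\mu$ is nonincreasing. In particular, for every $\Pi$ in its risk set,
$$\Pi^-[M]\le\Pi[M]\le\Pi^+[M]\quad\text{for all nondecreasing }M.\tag{14}$$
By compactness, a law invariant CRM is attained on a monotone vector by a probability whose density is monotone in the same direction.

### 5.2. The benchmarks bound investment.

**THEOREM 5.** *Under the risk and load assumptions, suppose all investors are of the same type and use a spectral CRM $r$. Put $y^\pm=y(\Pi^\pm)$. Every equilibrium of every exchange satisfies*
$$y_j^-\le y_j\le y_j^+\qquad(j=1,\dots,n).$$
*The vector $y^-$ is the unique equilibrium capacity vector without trading. If the consumer has $r_N\ge r$, then $y^+$ is the unique equilibrium capacity vector of the complete market.*

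When $r_N\ge r$, incompleteness can therefore only lower cumulative capacities. At every load, the spot price lies between the complete market price and the no-trading price.

*Proof of Theorem 5.* Take $\mathbf\Pi$ from Theorem 2. By (13) and (8), for all investors $j$ and $k$,
$$\Pi_k[m_k(y)]\le I_k,\qquad \Pi_j[m_k(y)]\ge I_k\ \text{ if }x_k>0.\tag{15}$$
Set $m_{n+1}=0$ and $I_{n+1}=0$. For an interval of indices $[a,b]$, let
$$M(y)=m_a(y)-m_{b+1}(y)=\sum_{j=a}^b\Delta_jH(y_j).$$

Suppose $[a,b]$ is a maximal interval on which $y_j<y_j^-$. Maximality gives $x_a^->0$, and either $b=n$ or $x_{b+1}>0$. By (15), (14), and (13),
$$I_a-I_{b+1}\ge\Pi_a[M(y)]\ge\Pi^-[M(y)]>\Pi^-[M(y^-)]\ge I_a-I_{b+1},$$
a contradiction.

Suppose next that $[a,b]$ is a maximal interval on which $y_j>y_j^+$. Then $x_a>0$, and either $b=n$ or $x^+_{b+1}>0$. With $k=\min\{b+1,n\}$,
$$I_a-I_{b+1}\le\Pi_k[M(y)]\le\Pi^+[M(y)]<\Pi^+[M(y^+)]\le I_a-I_{b+1},$$
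again a contradiction.

Without trading, investor $k$ minimizes $x_k(I_k-\Pi^-[m_k(y)])$, so the equilibrium is $y^-$. If $r_N\ge r$, then $r_0=r$. This function coincides with $\Pi^+$ near the strictly increasing vector $Z_0$, so $\Pi^+$ is the only probability attaining $r_0(Z_0)$. Lemma 2 identifies the complete market equilibrium as $y^+$. □

### 5.3. When risk trading harms no one.

We now allow different risk measures and arbitrary trading arrangements. Polyhedrality is not needed in this subsection.

**THEOREM 6.** *For load curves satisfying the load assumptions, the following are equivalent.*

1. *The function $z\mapsto z\,h_{\omega'}(z)/h_\omega(z)$ is nondecreasing whenever $\omega<\omega'$.*
2. *For every prior, every set of technologies, all law invariant CRMs, and every trading arrangement, each agent's cost at any equilibrium is at most its cost at any equilibrium without trading.*

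*If statement 1 fails, there is an instance with two technologies in which opening one Arrow security strictly raises the consumer's cost and leaves the investors' costs unchanged. The security pays on one scenario and a fair coin toss. The equilibrium outcome is unique both before and after it opens.*

Statement 1 is weaker than the monotone likelihood ratio property. It holds, for example, when the scenarios are scalings of a lognormal or gamma load. It can fail for scalings of a load with two narrow, well separated modes.

*Proof of Theorem 6.* Assume statement 1. Let $y^0$ be an equilibrium without trading and $y$ an equilibrium of some arrangement. Investors have cost zero at $y^0$ and cost at most zero at $y$, so only the consumer needs attention.

*Step 1: choice of probabilities.* We have $r_k(I_k-m_k(y))\ge0$, since otherwise investor $k$ could gain without bound while not trading. Choose $\Pi_k$ with nonincreasing density that attains this value. If $x_k^0>0$, then $r_k(I_k-m_k(y^0))=0$. Hence
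$$\Pi_k[m_k(y)]\le I_k\le\Pi_k[m_k(y^0)]\quad\text{whenever }x_k^0>0.\tag{16}$$
Choose $\Pi_N$ with nondecreasing density that attains $r_N(B(y))$. The consumer can abstain from trading, so its cost is at most $\Pi_N[B(y)]$. Since $\Pi_N[B(y^0)]\le r_N(B(y^0))$, it suffices to prove that $\Pi_N[B(y)]\le\Pi_N[B(y^0)]$.

*Step 2: a monotone ratio.* We claim that the positive function
$$\varphi_k(z)=\frac{\Pi_k[h(z)]}{z\,\Pi_N[h(z)]}$$
is nonincreasing. Fix $z$ and put $s_\omega=h_\omega'(z)/h_\omega(z)$. Statement 1 gives $s_\omega-s_{\omega'}\le1/z$ for $\omega\le\omega'$.

Consider the three distributions on $\Omega$ proportional to $\Pi_{k\omega}h_\omega(z)$, $\mu_\omega h_\omega(z)$, and $\Pi_{N\omega}h_\omega(z)$. They increase in the likelihood ratio order, and hence in the stochastic order. So there are random scenarios $\xi\le\xi'$ with the first and third distributions. Then
$$(\log\varphi_k)'(z)=\mathbb E[s_\xi-s_{\xi'}]-1/z\le0.$$

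*Step 3: a portfolio of plants that bounds the bill.* Define weights $\lambda_j$ and functions $\Phi_j=\sum_{k\le j}\lambda_k\varphi_k$ recursively. If $x_j^0=0$, put $\lambda_j=0$. Otherwise choose $\lambda_j$ so that $\Phi_j(y_j^0)=1$.

By induction, $\Phi_j\equiv0$ when $y_j^0=0$, and $\Phi_j(y_j^0)=1$ when $y_j^0>0$. The same induction gives $\lambda_j\ge0$. Indeed, $\Phi_{j-1}$ is nonincreasing and $y_j^0\ge y_{j-1}^0$, so $\Phi_{j-1}(y_j^0)\le1$.

The function $F_j(z)=\Pi_N[G(z)]-\sum_{k\le j}\lambda_k\Pi_k[H(z)]$ is continuous on $[0,\infty)$, and for $z>0$,
$$F_j'(z)=z\,\Pi_N[h(z)]\,\big(\Phi_j(z)-1\big).$$
It therefore attains its maximum at $y_j^0$. Multiply $F_j(y_j)\le F_j(y_j^0)$ by $\Delta_j$, sum over $j$, and use (16):
$$\Pi_N[B(y)-B(y^0)]\le\sum_k\lambda_k\,\Pi_k[m_k(y)-m_k(y^0)]\le0.$$
This proves statement 2.

*Step 4: necessity.* Suppose statement 1 fails for two scenarios, which we relabel $1<2$. Write $H^\theta=(1-\theta)H_1+\theta H_2$, and define $h^\theta$ likewise. There are $0<z_1<z_2$ and a small $\varepsilon>0$ such that
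$$\frac{z_1h_2(z_1)}{h^\varepsilon(z_1)}>\frac{z_2h_2(z_2)}{h^\varepsilon(z_2)}.\tag{17}$$
Take $\mu=(1-\varepsilon,\varepsilon)$, $n=2$, $c_1=0$, $\Delta_1=\Delta_2=1$, and
$$I_1=H^\varepsilon(z_1)+H^\varepsilon(z_2),\qquad I_2=H^\varepsilon(z_2).$$
Investor 1 is risk neutral. Investor 2 uses $(1-\delta)\mathbb E+\delta\max$ for a small $\delta>0$. The consumer uses the worst case.

Split scenario 2 by a fair coin, keep these formulas for the risk measures, and open the security that pays 1 on scenario 2 and heads. Investor 1 fixes its price at $\varepsilon/2$, so the market risk set is a product. The least weight that investor 2 can put on scenario 2 is
$$\theta=\varepsilon(1-\delta)\ \text{ without the security},\qquad\theta=\varepsilon(1-\delta/2)\ \text{ with it}.$$
In both markets the consumer can put weight 1 on scenario 2. By Lemma 2, the equilibria are the solutions of (13) with weight $\varepsilon$ on scenario 2 for investor 1 and weight $\theta$ for investor 2. The investors' costs are zero and the consumer's cost is $B_2(y)=G_2(y_1)+G_2(y_2)$.

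For $\theta=\varepsilon$ the unique solution is $y(\mu)=(z_1,z_2)$. Solutions are bounded uniformly in $\theta$, because the last technology built has $I_k\le2H_2(y_2)$. Limits of solutions are solutions. Hence for $\theta$ near $\varepsilon$ both technologies are built, and
$$H^\theta(y_2)=I_2,\qquad H^\varepsilon(y_1)+H^\varepsilon(y_2)=I_1.$$
By strict monotonicity and the implicit function theorem, these equations have a unique solution, which is continuously differentiable in $\theta$. Differentiation gives $dy_2/d\theta=(H_2-H_1)(y_2)/h^\theta(y_2)>0$ and
$$\frac{dB_2}{d\theta}=h^\varepsilon(y_2)\left(\frac{y_1h_2(y_1)}{h^\varepsilon(y_1)}-\frac{y_2h_2(y_2)}{h^\varepsilon(y_2)}\right)\frac{dy_2}{d\theta}.$$
By (17), this is positive near $\theta=\varepsilon$. The security raises $\theta$, so for small $\delta$ it strictly raises the consumer's cost. □

In this construction the security increases total capacity. The harm arises because the additional peak plant displaces base plant that is worth more to the consumer.

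## Appendix A.

**Completion of the proof of Theorem 3.** Assume (10) and $K\ge3$. Choose $\mathbf\Pi$ and $u$ satisfying (5) and (9). Let $r'$ be a CRM whose risk set $\mathcal D'\supset\mathcal D_0$ has dimension at least 2. We may take $\mathcal D'=\mathcal D_0$ if its dimension allows, and $\mathcal D'=\mathcal P$ in any case. Dealer $A$ uses $r_0$, and dealers $B$ and $C$ use $r'$.

Choose $R\in\mathcal Z$ with $r_0(R)+r'(-R)>0$, which is possible because $\mathcal D'$ is not a singleton. By (9) and continuity, there is $t\ge0$ with
$$r_0(Z_0+tR)+r'(-tR)=\sum_iu_i.$$
Take $t=0$ if (9) is an equality. Define final positions, which sum to $Z_0$, by
$$Y_i=u_i,\qquad Y_A=Z_0+tR-r_0(Z_0+tR),\qquad Y_B=-tR-r'(-tR),\qquad Y_C=0.$$
Each dealer's position has risk zero. Choose probabilities $\Pi_A,\Pi_B,\Pi_C$ attaining these values.

They can be chosen affinely independent. If (9) is strict, then $\Pi_A\ne\Pi_B$, since otherwise $\sum_iu_i=\Pi_A[Z_0]\le r_0(Z_0)$. If (9) is an equality, any $\Pi_B\in\mathcal D'$ is allowed. In both cases any $\Pi_C\in\mathcal D'$ is allowed.

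The required receipts are $T_e=Z_e-Y_e$, with $Z_e=0$ for dealers. They satisfy
$$\sum_eT_e=0,\qquad\Pi_e[T_e]=0\ \text{ for all }e.\tag{18}$$
We deliver them by contracts that both parties value at zero.

Suppose $\Pi_e,\Pi_f,\Pi_g$ are affinely independent. Being probabilities, they are linearly independent, so there is $S$ with
$$\Pi_e[S]=\Pi_f[S]=0,\qquad\Pi_g[S]=\Pi_g[T_e].$$
Let $e$ receive $S$ from $f$ and $T_e-S$ from $g$. Each contract is valued at zero by both its parties. The outstanding receipts of $e,f,g$ become $0$, $T_f+S$, and $T_g+T_e-S$, and (18) still holds.

No point lies on all three lines through pairs of $\Pi_A,\Pi_B,\Pi_C$. We can therefore settle each agent with two of the dealers, and then settle $C$ with $A$ and $B$. By (18), the two remaining receipts are opposite and are valued at zero by both $A$ and $B$. One more contract settles them, making $2N+3$ in all.

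Price every contract at zero. Each $\Pi_e$ vanishes on $\mathcal T_e$ and attains the risk of $Y_e$. Part 2 of Lemma 1 shows that this is an equilibrium. □

**Proof of Theorem 4.** At an equilibrium, Lemma 1 gives probabilities $\tilde\Pi_j$ that agree on $\mathcal W$ and whose marginals satisfy (5), with $\tilde\Pi_N=\tilde\mu$.

Fix $k<N$ and put $Y=Z_k-W_k$. Since $\tilde\Pi_k$ maximizes the expectation of $Y$ under the bounds (11), there is a threshold $t$ such that its density is $1+\alpha_k$ where $Y>t$ and $1-\beta_k$ where $Y<t$. Set
$$p_k=\tilde\mu[(Y-t)^+],\qquad q_k=\tilde\mu[(t-Y)^+].$$
Agreement on $\mathcal W$ gives $(\Pi_j-\mu)[Z_k]=(\tilde\Pi_j-\tilde\mu)[Y-t]$. The density bounds now yield (12), with equality on the right for $j=k$.

For the converse, choose $\theta_{jk}\in[0,1]$, with $\theta_{kk}=1$, such that
$$(\Pi_j-\mu)[Z_k]=\theta_{jk}(p_k\alpha_j+q_k\beta_j)-(1-\theta_{jk})(p_k\beta_j+q_k\alpha_j).$$
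Add a lottery independent of $\omega$. For each $k<N$ it has outcomes $k^+$ and $k^-$, each of probability $\varepsilon$. It has one further outcome $0$.

For $j<N$, give $\tilde\Pi_j$ the density
$$1+\theta_{jk}\alpha_j-(1-\theta_{jk})\beta_j\ \text{ on }k^+,\qquad1-\theta_{jk}\beta_j+(1-\theta_{jk})\alpha_j\ \text{ on }k^-.$$
At $(\omega,0)$, choose the density that makes the marginal equal to $\Pi_j$. It tends to $\Pi_{j\omega}/\mu_\omega$ as $\varepsilon\to0$. By the strict bounds, $\tilde\Pi_j\in\tilde{\mathcal D}_j$ for small $\varepsilon$.

For $k<N$ put
$$Y_k=(p_k1_{k^+}-q_k1_{k^-})/\varepsilon,\qquad W_k=Z_k-Y_k,$$
and let $W_N=-\sum_{k<N}W_k$. Let $\mathcal W$ be the span of these trades, priced by $\tilde\mu$.

By construction $(\tilde\Pi_j-\tilde\mu)[Y_k]=(\Pi_j-\mu)[Z_k]$, so every $\tilde\Pi_j$ agrees with $\tilde\mu$ on $\mathcal W$. The density of $\tilde\Pi_k$ is at its upper bound where $Y_k>0$ and at its lower bound where $Y_k<0$. Hence $\tilde\Pi_k[Y_k]=\tilde r_k(Y_k)$. Part 2 of Lemma 1, with $\tilde\Pi_N=\tilde\mu$, gives the equilibrium. □

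**The minimax theorem.** We have used the following special case of a result of Fan [13].

**THEOREM 7.** *Let $C$ be a nonempty convex set, and let $\mathcal D$ be a nonempty compact convex subset of a Euclidean space. If $g:C\times\mathcal D\to\mathbb R$ is convex in its first argument and affine in its second, then*
$$\inf_{c\in C}\max_{\Pi\in\mathcal D}g(c,\Pi)=\max_{\Pi\in\mathcal D}\inf_{c\in C}g(c,\Pi),$$
*where the common value may be $-\infty$.*

## REFERENCES

[1] I. ABADA, G. DE MAERE D'AERTRYCKE, AND Y. SMEERS, *On the multiplicity of solutions in generation capacity investment models with incomplete markets: A risk-averse stochastic equilibrium approach*, Math. Program., 165 (2017), pp. 5–69.

[2] P. ARTZNER, F. DELBAEN, J.-M. EBER, AND D. HEATH, *Coherent measures of risk*, Math. Finance, 9 (1999), pp. 203–228.

[3] D. BERGEMANN, B. BROOKS, AND S. MORRIS, *The limits of price discrimination*, Amer. Econ. Rev., 105 (2015), pp. 921–957.

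[4] D. BERGEMANN AND S. MORRIS, *Bayes correlated equilibrium and the comparison of information structures in games*, Theor. Econ., 11 (2016), pp. 487–522.

[5] is not used.

[6] A. S. CHERNY, *Equilibrium with Coherent Risk*, arXiv:math/0605051, 2006.

[7] R. CORY-WRIGHT AND G. ZAKERI, *On stochastic auctions in risk-averse electricity markets with uncertain supply*, Oper. Res. Lett., 48 (2020), pp. 376–384.

[8] H. G. DALES, N. J. LAUSTSEN, T. OIKHBERG, AND V. G. TROITSKY, *Multi-norms and Banach lattices*, Dissertationes Math., 524 (2017).

[9] G. DE MAERE D'AERTRYCKE, A. EHRENMANN, D. RALPH, AND Y. SMEERS, *Risk Trading in Capacity Equilibrium Models*, EPRG Working Paper 1720, University of Cambridge, 2017.

[10] E. DIMANCHEV, S. A. GABRIEL, L. REICHENBERG, AND M. KORPÅS, *Consequences of the missing risk market problem for power system emissions*, Energy Econ., 136 (2024), 107639.

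[11] A. EHRENMANN AND Y. SMEERS, *Generation capacity expansion in a risky environment: A stochastic equilibrium analysis*, Oper. Res., 59 (2011), pp. 1332–1346.

[12] R. ELUL, *Welfare effects of financial innovation in incomplete markets economies with several consumption goods*, J. Econom. Theory, 65 (1995), pp. 43–78.

[13] K. FAN, *Minimax theorems*, Proc. Natl. Acad. Sci. USA, 39 (1953), pp. 42–47.

[14] H. GÉRARD, V. LECLÈRE, AND A. PHILPOTT, *On risk averse competitive equilibrium*, Oper. Res. Lett., 46 (2018), pp. 19–26.

[15] O. D. HART, *On the optimality of equilibrium when the market structure is incomplete*, J. Econom. Theory, 11 (1975), pp. 418–443.

[16] D. HEATH AND H. KU, *Pareto equilibria with coherent measures of risk*, Math. Finance, 14 (2004), pp. 163–172.

[17] I. KHAJEPOUR, G. PRITCHARD, D. RALPH, AND G. ZAKERI, *On Monotone Completion of Risk Markets: Limit Results for Incomplete Risk Markets*, arXiv:2504.18436, 2025.

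[18] S. KUSUOKA, *On law invariant coherent risk measures*, Adv. Math. Econ., 3 (2001), pp. 83–95.

[19] J. MAYS, D. P. MORTON, AND R. P. O'NEILL, *Asymmetric risk and fuel neutrality in electricity capacity markets*, Nature Energy, 4 (2019), pp. 948–956.

[20] D. RALPH AND Y. SMEERS, *Risk trading and endogenous probabilities in investment equilibria*, SIAM J. Optim., 25 (2015), pp. 2589–2611.

[21] B. WILLEMS AND J. MORBEE, *Risk Spillovers and Hedging: Why Do Firms Invest Too Much in Systemic Risk?*, Discussion Paper 11.17, Center for Economic Studies, KU Leuven, 2011.
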